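# A converse to mean-covariance stochastic MPC for distributed systems with multiplicative uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic predictive control of networks with multiplicative noise usually assumes mean-square stabilizability, uses affine feedback and replaces chance constraints by Cantelli's inequality. We compare this design with arbitrary deterministic nonlinear distributed controllers. Guarantees must hold for every noise, possibly dependent, with zero conditional mean and with unit variance given each subsystem's causal past. We prove a zero-one law: a finite-horizon event whose probability is bounded away from zero over these noises has probability one under one of them. Three results follow, for every connected graph and any number of communication rounds per step. First, a controller that leaves the origin at rest can guarantee uniform convergence with some positive probability only if a linear distributed controller is mean-square stabilizing. Second, for one half-space chance constraint and a finite-horizon worst-case expected quadratic cost with positive definite input weight, affine feedback with Cantelli's inequality is exactly optimal. This fails for two constraints. Third, if symmetric finite-horizon constraints can be met jointly, affine feedback meets each of them, enlarged threefold, at any lower probability level and at no higher cost.

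## 1. Introduction

Stochastic Model Predictive Control (MPC) optimizes the inputs of an uncertain system while limiting the probability of constraint violation [1]. In a network, the uncertainty often enters the local and coupling parameters, and each subsystem must act on the information that has reached it. This leads to distributed control with multiplicative noise.

Tractable schemes for this problem describe the predicted state by its mean and covariance [2,3]. The distributed scheme of Mark and Liu [4] takes three steps of this kind. It assumes mean-square stabilizability by linear feedback, it predicts with affine policies, and it enforces the chance constraints through Cantelli's inequality, so that the noise distribution need not be known. These steps are used as sufficient conditions, and related ones appear in covariance steering [5,6].

There are reasons to expect a large loss at each step. For a known distribution, a system can converge almost surely beyond the mean-square uncertainty threshold of [7], see [8,9]. Nonlinear feedback can outperform linear feedback under decentralized information [10] and under multiplicative observation noise [11]. Moreover, a chance constraint ignores the size of a violation, so a nonlinear controller can abandon the rare trajectories that dominate the covariance.

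The exactness results known to us do not settle this question. Cantelli's inequality is exact for a static random vector with given mean and covariance [12], but a closed-loop state cannot have an arbitrary distribution with its moments. In [13], the best linear controller under distribution-free constraints is computed for additive noise. In [14], linear feedback is shown to be optimal for a worst-case expected cost, with additive noise and no chance constraints. The comparison of policy classes in [15] starts from constraints already written in terms of mean and covariance.

In this paper, we compare the mean-covariance design with all deterministic distributed controllers, using the chance constraints themselves. The noise ranges over a class with prescribed conditional means and variances (Assumption 1), which includes dependent noise. A zero-one law for this class turns a probabilistic guarantee into a sure guarantee under one particular noise, and hence into a bound on second moments. It follows that mean-square stabilizability is necessary for uniform convergence with any positive probability. The same construction proves that affine feedback with Cantelli's inequality is optimal for one half-space constraint. For any number of jointly imposed symmetric constraints, it gives a factor of three that does not depend on the horizon or the network.

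Section 2 states the model, and Section 3 reduces second-moment questions to affine policies. Section 4 constructs the worst-case noise. Section 5 contains the control results, and Section 6 gives examples that also mark their limits. The longer proofs are collected in the appendix.

### Notation

For symmetric matrices, $Z\ge Z'$ means that $Z-Z'$ is positive semidefinite. The Euclidean norm is $\|\cdot\|$, and $\|x\|_P^2=x^\top Px$. For a scalar random variable, $\|Y\|_2^2=\mathbb E Y^2$. A noise is *finite* if it has finite support. *Independent signs* are independent variables uniform on $\{-1,1\}$.

## 2. Distributed systems and distribution-free constraints

### 2.1 Problem setup

Consider a connected undirected graph on $\{1,\dots,M\}$ with distance $d$ and neighborhoods $\mathcal N_i=\{j:d(i,j)\le1\}$. As in [4], the dynamics are

$$x_i(k+1)=A_{\mathcal N_i}x_{\mathcal N_i}(k)+B_iu_i(k)+\big[C_{\mathcal N_i}x_{\mathcal N_i}(k)+D_iu_i(k)\big]w_i(k),\tag{1}$$

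with scalar $w_i(k)$ and global state $x\in\mathbb R^n$.

Neighbors exchange messages $r\ge1$ times per sampling instant. We call a pair $e=(i,k)$ a *site*, write $w_e=w_i(k)$ and $u_e=u_i(k)$, and partially order the sites by

$$(j,s)\prec(i,k)\iff s<k\ \text{ and }\ d(i,j)\le r(k-s).\tag{2}$$

We also use (2) with $s=-1$.

**Definition 1.** A *distributed controller* chooses each $u_e$ as a deterministic Borel function of the states $x_j(t)$ with $(j,t-1)\prec e$. It is *affine* or *linear* if all these functions are. It *leaves the origin at rest* if $x(0)=0$ gives $u\equiv0$.

Memory and message size are unrestricted. Static neighbor feedback is included for $r=1$. If $r$ is at least the diameter of the graph, every causal state feedback is included, and so is MPC with a distributed solver run to convergence.

### 2.2 Admissible noise

**Assumption 1.** The noise is only known to be *admissible*, meaning that it is square integrable and, for every site $e$,

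$$\mathbb E\{w_e\mid w_f,\ f\not\succeq e\}=0,\tag{3a}$$

$$\mathbb E\{w_e^2\mid w_f,\ f\prec e\}=1.\tag{3b}$$

Independent variables with zero mean and unit variance are admissible. Every admissible noise is white and uncorrelated across subsystems, as required in [4]. Condition (3a) is modeled on the strong martingales of [16].

Admissibility on a subset of the sites is defined by (3) with $e,f$ in that subset. Extending such a noise by independent signs preserves admissibility, and so does restricting a noise to a finite horizon.

**Remark 1.** Let $r$ be at least the diameter. An admissible noise is then a martingale difference sequence with identity conditional covariance. All results below also hold for this more familiar, larger class, because affine controllers have the same second moments throughout it. For smaller $r$, Section 6.3 explains why (3b) conditions only on the causal past.

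**Remark 2.** The worst-case noises constructed below are finite on each horizon. Conditions (3) are linear in the law, so a Gaussian law can be mixed in with arbitrarily small weight. Requiring unbounded support, as in [4], therefore changes no worst-case probability or cost.

### 2.3 Chance constraints

Let $Y$ be an affine function of the trajectory, for instance $Y=1-Hx_i(k)$, and let $p\in(0,1)$. The distribution-free chance constraint is

$$\Pr(Y\ge0)\ge p\quad\text{for every admissible noise}.\tag{4}$$

By Cantelli's inequality, $\Pr(Y\ge 0)\ge p$ holds whenever

$$\mathbb EY\ge\kappa(p)\sqrt{\operatorname{var}Y},\qquad\kappa(p)=\sqrt{p/(1-p)}.\tag{5}$$

An equivalent form of (5) is $\mathbb EY\ge\sqrt p\,\|Y\|_2$.

## 3. Mean-covariance description

### 3.1 Trajectories and policies

Fix $x(0)$ and a horizon $N$. Let $U$ be the set of sites with $0\le k<N$, and put

$$z=\operatorname{col}\big(1,x(0),\dots,x(N),u(0),\dots,u(N-1)\big).$$

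Because of the constant entry, affine functions of the trajectory are linear in $z$. By superposition,

$$z=z^0+\sum_{e\in U}\big(\Gamma_eu_e+w_e\Lambda_ez\big).\tag{6}$$

Here $z^0$ is the free response, and $\Gamma_eu_e$ is the noise-free response to the single input $u_e$, including that input entry. For $e=(i,k)$, the vector $\Lambda_ez$ is the noise-free, zero-input response to adding $C_{\mathcal N_i}x_{\mathcal N_i}(k)+D_iu_i(k)$ to $x_i(k+1)$. The last two responses have first entry zero. They spread by at most one edge per step, so

$$\Lambda_e\Lambda_f=0\ \text{ unless }f\prec e,\qquad\Lambda_e\Gamma_f=0\ \text{ unless }f\preceq e.\tag{7}$$

In Sections 3 and 4, $U$ may be any finite partially ordered set with matrices satisfying (7), and the *base* $z^0$ may be any vector. A *policy* chooses each $u_e$ as a function of the $w_f$ with $f\prec e$. By (7), equation (6) then has a unique solution, and $\Lambda_ez$ depends only on the $w_f$ with $f\prec e$. A policy is *affine* if

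$$u_e=v_e+\sum_{f\prec e}L_{ef}\delta_f,\qquad\delta_f=w_f\Lambda_fz.\tag{8}$$

For fixed $x(0)$, every distributed controller is a policy, because by induction $x_j(t)$ depends only on the noise at sites $f\preceq(j,t-1)$.

Affine controllers and affine policies coincide. Indeed, $\delta_{(j,s)}$ and the prediction error

$$x_j(s+1)-A_{\mathcal N_j}x_{\mathcal N_j}(s)-B_ju_j(s)$$

are linear functions of each other, and this error can be computed at every site $e\succ(j,s)$. Conversely, under an affine controller, $x_j(t)$ is affine in the prediction errors at the sites $f\preceq(j,t-1)$.

### 3.2 Reduction to affine policies

The next lemma adapts the usual regression argument for partially nested information [17,18] to (3).

**Lemma 1.**

(i) Under an affine policy, $\mathbb Ez$ and $Z=\mathbb Ezz^\top$ are the same for all admissible noises.

(ii) For any policy and any finite admissible noise, some affine policy has the same mean and a second moment $Z'\le Z$. In particular, it does not increase the expectation of any convex quadratic function of $z$.

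A chance constraint gives no bound on $Z$, so Lemma 1 alone says nothing about (4). It remains to find the right noise.

## 4. Synthesis of the worst-case noise

### 4.1 Splicing

We build a noise by first drawing the position and value of its earliest nonzero entry. Let

$$\Omega=\{\emptyset\}\cup\big(U\times(\mathbb R\setminus\{0\})\big),\qquad U_e=\{f\in U:f\succ e\}.$$

For a finitely supported probability $\mu$ on $\Omega$, put $\pi_e=\sum_a\mu(e,a)$. Let $\mathcal M$ be the set of such $\mu$ with

$$\sum_a a\,\mu(e,a)=0,\qquad\sum_a a^2\mu(e,a)=1-\sum_{f\prec e}\pi_f\qquad\forall e\in U.\tag{9}$$

Take $\mu\in\mathcal M$ and, for every $(e,a)$ in its support, a finite admissible noise on $U_e$. The *spliced noise* is obtained by drawing $\omega$ from $\mu$:

- If $\omega=\emptyset$, then $w=0$.
- If $\omega=(e,a)$, then $w_e=a$, the chosen noise acts on $U_e$, and all other entries vanish.

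**Lemma 2.**

(i) The spliced noise is finite and admissible.

(ii) For each $(e,a)$ in the support, let a policy on $U_e$ with base $z^0+a\Lambda_ez^0$ be given. Then some policy on $U$ with base $z^0$ has the trajectory of the given policy when $\omega=(e,a)$, and the trajectory $z^0$ when $\omega=\emptyset$.

### 4.2 Laws on the zeros of a quadratic

A *cap* is a function $q:\Omega\to\mathbb R$ with arbitrary $q(\emptyset)$ and

$$q(e,a)=\gamma_e+\beta_ea-\alpha_ea^2,\qquad\alpha_e>0.$$

It is *regular* if $q(\emptyset)>0$, all $\gamma_e>0$, and the recursively defined numbers

$$\pi_e=\frac{\alpha_e}{\gamma_e}\Big(1-\sum_{f\prec e}\pi_f\Big)\tag{10}$$

are positive with sum less than one.

The roots of $q(e,\cdot)$ then have product $-\gamma_e/\alpha_e$, so the zero-mean law on them has variance $\gamma_e/\alpha_e$. Give this law the mass $\pi_e$, and put the remaining mass on $\emptyset$. By (10), the resulting law $\mu_q$ lies in $\mathcal M$.

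**Lemma 3.** Let $U$ be nonempty.

(i) Let $\varphi:\Omega\to[0,1]$ satisfy $\mathbb E_\mu\varphi\ge p$ for all $\mu\in\mathcal M$, and let $p'<p$. Then there is a cap $q<\varphi$ with $\mathbb E_\mu q\ge p'$ for all $\mu\in\mathcal M$.

(ii) A continuous path of caps from a regular cap to a non-regular one contains a cap that vanishes $\mu$-almost surely for some $\mu\in\mathcal M$.

(iii) A cap with $\mathbb E_\mu q>0$ for all $\mu\in\mathcal M$ is regular.

Part (i) is the classical duality for moment problems [19]. Choosing, one step at a time, a law on the zeros of a quadratic parallels the construction of sequential quantum measurements in [20,21].

### 4.3 A zero-one law

**Theorem 1.** Let $S\subseteq\mathbb R^U$ satisfy $\Pr(w\in S)\ge p>0$ for every finite admissible noise. Then for every $p'\in(0,p)$ there is a finite admissible noise with

$$\Pr(w\in S)=1\qquad\text{and}\qquad\Pr(w=0)\ge p'.$$

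No regularity of $S$ is needed, so the theorem applies to discontinuous controllers. Together with Lemma 1, it gives the following.

**Corollary 1.** Fix $x(0)$ and $N$, and let $J$ be a convex quadratic function of $z$. Suppose that a distributed controller achieves $\Pr(J\le t)\ge p>0$ for every admissible noise. Then an affine distributed controller achieves $\mathbb EJ\le t$.

Thus a cost below the mean-square optimum cannot be guaranteed with any positive probability.

## 5. Main results

### 5.1 Stability

Let $\rho_*$ be the infimum of all $\rho>0$ for which some linear distributed controller and some constant $K$ give

$$\mathbb E\|x(k)\|^2\le K\rho^{2k}\|x(0)\|^2\qquad\text{for all }k\text{ and }x(0).$$

By Lemma 1(i), $\rho_*$ does not depend on the admissible noise. The condition $\rho_*<1$ is the stabilizability assumption of [4], extended from static feedback to linear feedback with memory and messages.

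**Theorem 2.** Consider any distributed controller that leaves the origin at rest. For every $N\ge1$ and $0<t<\rho_*^N/\sqrt n$, there is a coordinate unit vector $x(0)$ for which

$$\inf\ \Pr\big(\|x(N)\|\le t\big)=0,$$

where the infimum is over all admissible noises.

**Corollary 2.** The following are equivalent.

(a) $\rho_*<1$.

(b) There are $p>0$ and a distributed controller leaving the origin at rest with the following property. For each $t>0$, some $N$ satisfies $\Pr(\|x(N)\|\le t)\ge p$ for all admissible noises and all $\|x(0)\|\le1$.

Moreover, let $\rho_*>1$, and consider finitely many state constraints (4) whose half-spaces have a bounded intersection and whose risks $1-p$ sum to less than one. No distributed controller leaving the origin at rest satisfies them at all times for all $x(0)$ near the origin.

*Proof.* Markov's inequality shows that (a) implies (b). If (b) holds, take $t<1/\sqrt n$. Theorem 2 gives $\rho_*^N\le t\sqrt n<1$.

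For the last claim, the union bound would keep $x(k)$ in a fixed ball with a fixed positive probability. Since (1) is homogeneous, we can rescale the controller so that this holds for all $\|x(0)\|\le1$. For large $N$, this contradicts Theorem 2. ∎

With full information, a single noise works for all times.

**Proposition 1.** Let $r$ be at least the diameter of the graph. There is a nonzero $P\ge0$ such that, for every controller and every $x(0)$, some admissible noise gives, almost surely,

$$\|x(k)\|_P\ge\rho_*^k\|x(0)\|_P\qquad\forall k\ge0.$$

### 5.2 Exactness of Cantelli's inequality

In the rest of this section, $x(0)$ and $N$ are fixed, and all controllers may be designed for this $x(0)$. The cost $J$ is a quadratic form in $z$ that dominates a positive multiple of $\sum_k\|u(k)\|^2$. The usual MPC cost with input weight $R>0$ is of this type.

**Theorem 3.** Let $Y$ be an affine function of the trajectory, and let $p\in(0,1)$.

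(i) Suppose that a distributed controller satisfies (4) and has $\mathbb EJ\le c<\infty$ for every admissible noise. Then an affine distributed controller satisfies (5) and has $\mathbb EJ\le c$.

(ii) An affine distributed controller satisfies (4) if and only if it satisfies (5).

Hence, for one constraint, minimizing $\mathbb EJ$ over affine controllers subject to (5) solves the distribution-free problem over all distributed controllers. Part (ii) applies to each constraint separately. Within the affine class, Cantelli's inequality is therefore exact for any number of constraints.

### 5.3 Many constraints

**Theorem 4.** Let $H_1,\dots,H_m$ be matrices and $0<p'<p<1$. Suppose that, for every admissible noise, a distributed controller achieves

$$\Pr\big(\|H_lz\|\le1\text{ for all }l\big)\ge p,\qquad\mathbb EJ\le c.$$

Then an affine distributed controller achieves, for every admissible noise,

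$$\Pr\big(\|H_lz\|\le3\big)\ge p'\ \text{ for each }l,\qquad\mathbb EJ\le c.$$

If $H_l$ is a row, this controller also passes the Cantelli test

$$|\mathbb EH_lz|+\kappa(p')\sqrt{\operatorname{var}H_lz}\le3.$$

*Proof.* Let $z^\circ$ be the trajectory of the given controller at $w=0$. By Theorem 1, there is a finite admissible noise under which all constraints hold surely and $z=z^\circ$ with probability at least $p'$. Therefore $\|H_lz^\circ\|\le1$ and

$$\mathbb E\|H_l(z-z^\circ)\|^2\le4(1-p').$$

By Lemma 1, one affine controller satisfies all these bounds and the cost bound under every admissible noise. Markov's inequality gives the probability claim. For a row, the Cauchy–Schwarz inequality bounds the left side of the test by

$$1+\sqrt{1+\kappa(p')^2}\,\|H_l(z-z^\circ)\|_2\le3.\qquad∎$$

**Remark 3.** The hypothesis of Theorem 4 is a joint constraint, whereas its conclusion consists of individual constraints. Also, Theorems 3 and 4 concern exact covariances and affine feedback with memory. They do not assert that the static gain, the block-diagonal covariance bound or the linearization of (5) in [4] is lossless.

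## 6. Examples

### 6.1 A chain of five subsystems

Consider the scalar subsystems

$$x_1^+=x_1+x_2+\sigma x_1w_1,\qquad x_i^+=x_{i+1}\ \ (i=2,3,4),\qquad x_5^+=u_5.$$

The prediction error at site $(1,s)$ is first available to $u_5(s+\lceil4/r\rceil)$, and this input reaches $x_1$ five steps later. The error thus remains in $x_1$ for $h=4+\lceil4/r\rceil$ steps. The errors are orthogonal, so every linear controller gives

$$\mathbb Ex_1(k)^2\ge\sigma^2\sum_{l=1}^{\min(h,k)}\mathbb Ex_1(k-l)^2.$$

Equality holds for large $k$ if $u_5$ cancels each error and each initial state as soon as it learns of it. Hence $\rho_*<1$ if $\sigma^2h<1$, and $\rho_*>1$ if $\sigma^2h>1$.

Take $\sigma^2=1/7$. With two communication rounds, $h=6$ and a linear controller is mean-square stabilizing. With one round, $h=8$. By Theorem 2, no controller leaving the origin at rest can then keep the state in a bounded set with a fixed positive probability for all times, admissible noises and $\|x(0)\|\le1$.

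### 6.2 Two constraints

Theorem 3(i) does not extend to two constraints. A subsystem with $x_1^+=x_1$, $x_2^+=x_1w$ and $x_1(0)=1$ displays its last noise value. Let two inputs $u_1,u_2$ be chosen after one value $w$ has been seen. Take

$$J=(u_1-u_2-w)^2+u_1^2+u_2^2,$$

and impose (4) on $Y=u_1$ and on $Y=u_2$. Earlier inputs have no effect and may be penalized and set to zero.

The choice $u_1=\max(w,0)/2$, $u_2=\max(-w,0)/2$ never violates a constraint and has $\mathbb EJ=1/2$. By Theorem 3(ii), a feasible affine choice $u_j=v_j+k_jw$ needs $v_j\ge\kappa(p)|k_j|$. Therefore

$$\mathbb EJ\ge(k_1-k_2-1)^2+\frac{k_1^2+k_2^2}{1-p}\ge\frac1{3-2p},$$

which exceeds $1/2$ for $p>1/2$.

### 6.3 The conditioning in (3b)

For limited communication, Corollary 1 fails if the variance is prescribed given the entire past. Take a path of four nodes with $r=1$, whose end nodes display their noise as above. Let $a=w_1(0)$, $b=w_4(1)$ and $u=u_4(2)$, so that $u$ sees $b$ but not $a$. For

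$$J=(a+b)^2+(u-a)^2,$$

every affine controller has $\mathbb EJ\ge3$.

Now take $u=\epsilon b(2-b^2)$ and define the compact sets

$$S_\eta=\{(a,b):a^2\le1+\eta,\ (a+b)^2\le(1+\eta)(1+a^2)\}.$$

For $\epsilon=0$ we have $J\le3$ on $S_0$, with equality only at the four points where $a^2=1$ and $(a+b)^2=2$. At these points, $\partial J/\partial\epsilon=-2ab(2-b^2)<0$. By compactness, $J\le t<3$ on $S_\eta$ for some $\epsilon,\eta>0$ and some $t$.

If $\mathbb E\{b\mid a\}=0$ and $\mathbb E\{b^2\mid a\}=1$, two applications of Markov's inequality give $\Pr(S_\eta)\ge\eta^2/(1+\eta)^2$. Over this smaller noise class, a cost below the affine optimum is therefore guaranteed with positive probability.

## 7. Conclusion

Under Assumption 1, the mean-covariance approach has a converse against all deterministic distributed controllers. Mean-square stabilizability is necessary for uniform convergence with any positive probability, provided the origin is left at rest. Affine feedback with Cantelli's inequality is optimal for one half-space constraint, and it meets jointly feasible symmetric constraints individually within a factor of three. The proofs use dependent noise, and we make no such claim when the noise is known to be independent.

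## Appendix A. Proof of Lemma 1

Recall that $\Lambda_ez$ depends only on the $w_f$ with $f\prec e$. By (3b), $\delta_e$ is square integrable whenever $\Lambda_ez$ is, and then

$$\mathbb E\delta_e\delta_e^\top=\mathbb E(\Lambda_ez)(\Lambda_ez)^\top.$$

By (3a), $\delta_e$ is orthogonal to every square-integrable function of the $w_f$ with $f\not\succeq e$. This covers constants, the inputs $u_g$ with $g\not\succ e$, and the $\delta_g$ with $g\not\succeq e$. In particular, the $\delta_e$ are mutually orthogonal.

(i) Under (8), we have $z=\bar z+\sum_f\Phi_f\delta_f$, where

$$\bar z=z^0+\sum_e\Gamma_ev_e,\qquad\Phi_f=I+\sum_{e\succ f}\Gamma_eL_{ef}.$$

By (7), $\Lambda_e\Phi_f\Lambda_f=0$ unless $f\prec e$. Square integrability follows by induction along the order. For the same reason, the order-preserving linear map

$$\mathcal T(Z)=\sum_f\Phi_f\Lambda_fZ\Lambda_f^\top\Phi_f^\top$$

is nilpotent. Orthogonality gives $\mathbb Ez=\bar z$ and $Z=\bar z\bar z^\top+\mathcal T(Z)$. Hence $Z=\sum_{l\ge0}\mathcal T^l(\bar z\bar z^\top)$ for every admissible noise.

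(ii) Project each $u_e$ orthogonally onto the span of the constants and the entries of all $\delta_f$. By the orthogonality relations, the projection has the form (8) for some $v$ and $L$. By (6), the projection of $z$ is $\bar z+\sum_f\Phi_f\delta_f$. Therefore $\mathbb Ez=\bar z$ and $Z\ge\bar z\bar z^\top+\mathcal T(Z)$. Iteration gives

$$Z\ge\sum_{l\ge0}\mathcal T^l(\bar z\bar z^\top).$$

By (i), the right side is the second moment under the affine policy with these $v$ and $L$. ∎

## Appendix B. Proof of Lemma 2

(i) Fix a site $g$, and let $\psi$ be a function of the $w_f$ with $f\not\succeq g$. The variable $w_g$ vanishes unless $\omega=(e,a)$ with $e\preceq g$. If $e\prec g$, then $\mathbb E\{w_g\psi\mid\omega\}=0$ by (3a) on $U_e$. If $e=g$, all arguments of $\psi$ vanish, so these outcomes contribute $\psi(0)\sum_aa\,\mu(g,a)=0$. This proves (3a).

Now let $\psi$ be a function of the $w_f$ with $f\prec g$. If $\omega=(e,a)$ with $e\prec g$, then $\mathbb E\{(w_g^2-1)\psi\mid\omega\}=0$ by (3b) on $U_e$. On all other outcomes the arguments of $\psi$ vanish. By (9), those outcomes contribute

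$$\psi(0)\Big[\sum_aa^2\mu(g,a)-\Big(1-\sum_{e\prec g}\pi_e\Big)\Big]=0.$$

This proves (3b).

(ii) A site $g$ sees a nonzero noise value exactly when $\omega=(e,a)$ with $e\prec g$. It can then identify $\omega$, since $e$ is the least site with a nonzero value. Let it apply the corresponding policy in that case, and zero otherwise.

For $\omega=\emptyset$, this gives $z=z^0$. For $\omega=(e,a)$, (7) gives $\Lambda_ez=\Lambda_ez^0$, so (6) becomes the equation on $U_e$ with base $z^0+a\Lambda_ez^0$. ∎

## Appendix C. Proof of Lemma 3

(i) Write (9) as $\mathbb E_\mu\psi=0$, where $\psi:\Omega\to\mathbb R^{2|U|}$ is a polynomial of degree at most two in $a$ on each line $\{e\}\times(\mathbb R\setminus\{0\})$.

The origin is interior to the convex hull of $\psi(\Omega)$. To see this, fix all masses at $\pi_e=1/(2|U|)$. The second moments required by (9) are then at least $1/2$. Two nonzero points on each line realize the required pair of moments, as well as any nearby pair.

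On this convex hull, define

$$F(y)=\inf\{\mathbb E_\mu\varphi:\ \mu\text{ finitely supported},\ \mathbb E_\mu\psi=y\}.$$

The function $F$ is convex with values in $[0,1]$, so it has a subgradient $\xi$ at the origin. Thus

$$q_0:=F(0)+\xi^\top\psi\le\varphi,\qquad\mathbb E_\mu q_0=F(0)\ge p\quad\forall\mu\in\mathcal M.$$

Since $q_0\le1$, it is concave on each line. Subtract $\eta(1+a^2)$ on the lines and $\eta$ at $\emptyset$, with $\eta>0$. The result is a cap strictly below $\varphi$. By (9), its mean is at least $p-\eta(1+|U|)$, which is at least $p'$ for small $\eta$.

(ii) Regularity is an open condition, so the path has a first non-regular cap $q$. A regular cap has $\pi_e<1-\sum_{f\prec e}\pi_f$, and hence $\gamma_e>\alpha_e$. By continuity, $q$ satisfies

$$\gamma_e\ge\alpha_e>0,\qquad\pi_e\ge0,\qquad\sum_e\pi_e\le1,\qquad q(\emptyset)\ge0.$$

So $\mu_q$ is still defined and lies in $\mathcal M$.

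If $\sum_e\pi_e=1$, then $\mu_q$ is supported on roots of $q$. Otherwise, (10) makes every $\pi_e$ positive, and non-regularity forces $q(\emptyset)=0$. In both cases $q=0$ holds $\mu_q$-almost surely.

(iii) The cap $q+t$ is regular for large $t$. If $q$ were not regular, (ii) would give $t\ge0$ and $\mu\in\mathcal M$ with $q=-t$ almost surely. This contradicts $\mathbb E_\mu q>0$. ∎

## Appendix D. Proof of Theorem 1

We use induction on $|U|$. The claim is trivial for empty $U$.

Let $\varphi(\emptyset)$ be the indicator of $0\in S$. Let $\varphi(e,a)$ be the infimum of $\Pr(w\in S)$ given $\omega=(e,a)$, taken over all finite admissible noises on $U_e$. Splicing nearly minimizing noises and applying Lemma 2(i) shows that $\mathbb E_\mu\varphi\ge p$ for all $\mu\in\mathcal M$.

By Lemma 3(i) and (iii), there is a regular cap $q<\varphi$ with $\mathbb E_\mu q\ge p'$ on $\mathcal M$. Since $0<q(\emptyset)<\varphi(\emptyset)\le1$, we have $0\in S$ and

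$$p'\le\mathbb E_{\mu_q}q=\mu_q(\emptyset)\,q(\emptyset)\le\mu_q(\emptyset).$$

Every $(e,a)$ in the support of $\mu_q$ has $\varphi(e,a)>q(e,a)=0$. Apply the induction hypothesis to the corresponding section of $S$. It gives a finite admissible noise on $U_e$ under which $w\in S$ surely. Splicing these noises along $\mu_q$ proves the claim. ∎

## Appendix E. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Suppose that the infimum is positive for each coordinate vector $\xi_1,\dots,\xi_n$.

*Step 1: one initial state.* Let $\xi_l$ belong to subsystem $j$, and put $U^l=\{e\in U:e\succ(j,-1)\}$. Start from $x(0)=\xi_l$. Since the origin is left at rest, induction over time shows that each site $e\notin U^l$ sees only zero states and has $u_e=0$ and $\Lambda_ez=0$. The closed loop is therefore a policy on $U^l$.

Every admissible noise on $U^l$ extends to all sites. Theorem 1 and Lemma 1 thus give an affine policy on $U^l$ whose state $x^l$ satisfies

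$$\mathbb E\|x^l(N)\|^2\le t^2$$

under independent signs. Extend its inputs $u^l_e$ by zero outside $U^l$. The same trajectory then solves (6) on $U$, because $\Lambda_ez=0$ for $e\notin U^l$.

*Step 2: all initial states.* Adjoin $n$ mutually incomparable sites $l=1,\dots,n$ without inputs, and let $l\prec e$ exactly when $e\in U^l$. Define $\Lambda_lz$ as the first entry of $z$ times the free state response to $\xi_l$. With the base $\operatorname{col}(1,0)$, property (7) still holds, and (6) describes (1) with $x(0)=\sum_lw_l\xi_l$.

Use independent signs at all sites, and apply the policy $u_e=\sum_lw_lu_e^l$. Its inputs have zero mean and its state is $\sum_lw_lx^l$. Hence $\mathbb E\|x(N)\|^2\le nt^2$.

Lemma 1(ii) gives an affine policy with the same bound and with $v=0$. This policy is linear in the available initial states and prediction errors, so it is a linear distributed controller on the horizon $N$. For this controller,

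$$\mathbb E\{\|x(N)\|^2\mid x(0)\}=\|x(0)\|_P^2,\qquad P\ge0,\quad\operatorname{tr}P\le nt^2.$$

*Step 3: repetition.* Restart this controller every $N$ steps. Under independent signs, each period multiplies $\mathbb E\|x\|^2$ by at most $nt^2$, and the growth within a period is bounded. Thus $\rho_*^{2N}\le nt^2$, contrary to the choice of $t$. ∎

*Proof of Proposition 1.* We may assume $\rho_*>0$. Write (1) as $x^+=b_0+\sum_iw_ib_i$, where $b_0,\dots,b_M\in\mathbb R^n$ are linear in $(x,u)$. For $P\ge0$, define

$$\|x\|^2_{\mathcal R(P)}=\min_u\sum_{i=0}^M\|b_i\|_P^2.$$

The map $\mathcal R$ is positively homogeneous and superadditive. The matrix $P_l=\mathcal R^l(I)$ gives the value of $\mathbb E\|x(l)\|^2$ under an $l$-step linear feedback. Repeating this feedback shows that $\operatorname{tr}P_l\ge\rho_*^{2l}$.

The sums $Q_L=\sum_{l<L}\rho_*^{-2l}P_l$ therefore satisfy

$$\operatorname{tr}Q_L\ge L,\qquad\mathcal R(Q_L)\ge\rho_*^2(Q_L-I).$$

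Any limit point $P$ of $Q_L/\operatorname{tr}Q_L$ has trace one and satisfies

$$\sum_{i=0}^M\|b_i\|_P^2\ge\rho_*^2\|x\|_P^2\qquad\forall(x,u).$$

Given the current $(x,u)$, put $\alpha_i=\|b_i\|_P^2$ for $i\ge1$ and $\alpha=\sum_{i\ge1}\alpha_i$. Subsystems with $\alpha_i=0$ receive independent signs, which do not affect $\|x^+\|_P$. If $\alpha>0$, select one of the others with probability $\alpha_i/\alpha$ and give the rest zero noise. Draw the selected $w_i$ from the zero-mean law on the roots of

$$\alpha_ia^2+2(b_0^\top Pb_i)a=\alpha.$$

This law has variance $\alpha/\alpha_i$, so (3) holds. Every outcome gives $\|x^+\|_P^2=\|b_0\|_P^2+\alpha\ge\rho_*^2\|x\|_P^2$. ∎

## Appendix F. Proof of Theorem 3

Let $\mathcal A(U,z^0)$ be the set of random trajectories of all policies on $U$ with base $z^0$ under independent signs. It is a translate of the finite-dimensional linear space $\mathcal A(U,0)$, and the shift is linear in $z^0$. The form $\mathbb EJ$ is positive definite on $\mathcal A(U,0)$, since zero inputs give $z=0$ there.

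Fix $\lambda\ge0$. For $p\in[0,1]$, define

$$V(U,z^0,p)=\min_{z\in\mathcal A(U,z^0)}\Big\{\mathbb EJ+\lambda\big(\sqrt p\,\|Y\|_2-\mathbb EY\big)\Big\}.\tag{F.1}$$

The objective is convex and coercive, uniformly in $p$. Thus $V$ is continuous and nondecreasing in $p$.

**Claim.** If a policy has $\Pr(Y>0)\ge p>0$ and $\mathbb EJ\le c$ for every finite admissible noise, then $V(U,z^0,p)\le c$.

We prove the claim by induction on $|U|$. For empty $U$, the variable $Y$ is a positive constant, and the claim follows from $\sqrt p\le1$.

*Step 1: the continuation problems.* Absorb the inputs that the policy applies at $w=0$ into the base. This leaves $\mathcal A(U,z^0)$ unchanged. The trajectory for $\omega=\emptyset$ is now $z^0$. For $\omega=(e,a)$, the policy restricts to a policy on $U_e$ with base $z^0+a\Lambda_ez^0$.

Given $\omega$, let $\varphi(\omega)$ be the infimum of $\Pr(Y>0)$ and $c(\omega)$ the supremum of $\mathbb EJ$, over finite admissible continuations. Lemma 2(i) gives

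$$\mathbb E_\mu\varphi\ge p,\qquad\mathbb E_\mu c(\omega)\le c\qquad\forall\mu\in\mathcal M.$$

Fix $p'\in(0,p)$. By Lemma 3, there is a regular cap $q<\varphi$ with $\mathbb E_\mu q\ge p'$ on $\mathcal M$. In particular $\varphi(\emptyset)>0$, so $Y(z^0)>0$.

*Step 2: choice of the law.* For $\theta\ge0$ and $\omega=(e,a)$, let $z^\theta_\omega$ minimize

$$\mathbb EJ+\lambda\big(\tfrac\theta2\|Y\|_2^2-\mathbb EY\big)\tag{F.2}$$

over $\mathcal A(U_e,z^0+a\Lambda_ez^0)$. The minimizer is unique, affine in $a$ and continuous in $\theta$. Put $z^\theta_\emptyset=z^0$, and let $J_\omega$ and $Y_\omega$ denote $J$ and $Y$ evaluated at $z^\theta_\omega$. Then

$$q^\theta(\omega)=q(\omega)-\theta^2\|Y_\omega\|_2^2$$

is a continuous path of caps. It starts at the regular cap $q$, and $q^\theta(\emptyset)\le0$ for large $\theta$. By Lemma 3(ii), there are $\theta$ and $\mu\in\mathcal M$ with

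$$q(\omega)=\theta^2\|Y_\omega\|_2^2\qquad\text{on the support of }\mu.\tag{F.3}$$

*Step 3: use of the induction hypothesis.* Let $\omega=(e,a)$ be in the support of $\mu$. By (F.3), the functions $\sqrt{q(\omega)}\,\|Y\|_2$ and $\frac\theta2\|Y\|_2^2$ have the same gradient at $Y_\omega$. If $q(\omega)=0$, both gradients are zero.

Hence the minimizer of (F.2) is also stationary for the convex objective in (F.1) at level $q(\omega)$, and so minimizes it. Since $0\le q(\omega)<\varphi(\omega)$, the induction hypothesis and the monotonicity of $V$ give

$$\mathbb EJ_\omega+\lambda\big(\theta\|Y_\omega\|_2^2-\mathbb EY_\omega\big)\le c(\omega).\tag{F.4}$$

If $\emptyset$ is in the support, (F.4) holds there too, because $\theta Y(z^0)=\sqrt{q(\emptyset)}\le1$.

*Step 4: splicing.* Splice the policies $z^\theta_\omega$ along $\mu$ by Lemma 2, with independent signs as continuations. For the resulting trajectory, (F.3) gives $\theta^2\|Y\|_2^2=\mathbb E_\mu q\ge p'$, so $\theta\|Y\|_2^2\ge\sqrt{p'}\,\|Y\|_2$. Averaging (F.4) over $\mu$ yields

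$$\mathbb EJ+\lambda\big(\sqrt{p'}\,\|Y\|_2-\mathbb EY\big)\le c.$$

By Lemma 1, an affine policy satisfies the same inequality under independent signs. Thus $V(U,z^0,p')\le c$, and letting $p'\uparrow p$ proves the claim.

*Proof of (i).* Condition (4) gives $\Pr(Y+\eta>0)\ge p$ for every $\eta>0$. Apply the claim to $Y+\eta$ and let $\eta\downarrow0$. The minimizers remain bounded by coercivity, so

$$\min_{z\in\mathcal A(U,z^0)}\{\mathbb EJ+\lambda G\}\le c\quad\forall\lambda\ge0,\qquad G=\sqrt p\,\|Y\|_2-\mathbb EY.\tag{F.5}$$

Consider the set of pairs $(s,t)$ such that some $z\in\mathcal A(U,z^0)$ has $\mathbb EJ\le s$ and $G\le t$. It is convex, and it is closed by coercivity. If it did not contain $(c,0)$, strict separation would give $\lambda_0,\lambda_1\ge0$ and $\epsilon>0$ with

$$\lambda_0\mathbb EJ+\lambda_1G\ge\lambda_0c+\epsilon\qquad\text{on }\mathcal A(U,z^0).$$

For $\lambda_0>0$, this contradicts (F.5) at $\lambda=\lambda_1/\lambda_0$. For $\lambda_0=0$, it contradicts (F.5) at large $\lambda$, since $J\ge0$. So some policy has $\mathbb EJ\le c$ and $G\le0$ under independent signs. Lemma 1 turns it into an affine distributed controller with the same two properties, and $G\le0$ is (5).

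*Proof of (ii).* By Lemma 1(i) and Cantelli's inequality, (5) implies (4).

Conversely, in the notation of Appendix A, the closed loop of an affine controller is

$$z=\bar z+\sum_fw_f\Phi_f\Lambda_fz.$$

This is an instance of (6) and (7) without inputs, with $\Phi_f\Lambda_f$ in place of $\Lambda_f$. Its set $\mathcal A$ is a single point, so the proof of (i) applies with $J=0$. It shows that (4) implies (5) for this closed loop. ∎
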